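# Minimum Width of Complex-Valued Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network is a universal approximator only if its layers are wide enough. The smallest sufficient width has been studied extensively for real weights. For complex weights, the known bounds do not match, and they exclude holomorphic activations such as tanh and sigmoid. This paper studies complex-weighted networks with $d$ real inputs and $m$ real outputs. We prove that: i) for every holomorphic activation other than a Möbius map or a constant, the minimum width for $L^p$ approximation is $\max\{d,\lceil m/2\rceil\}$; ii) the same value holds for uniform approximation, except possibly when $d<m\le 2d$, where at most one more neuron is needed; iii) for nonholomorphic activations such as modReLU and the cardioid, the minimum width is $\lceil\max\{d,m\}/2\rceil$ in $L^p$, and in the uniform norm it is half, rounded up, of the topological invariant that governs real networks. Thus a nonholomorphic neuron carries two real inputs, whereas a holomorphic neuron carries only one.

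## 1 Introduction

Complex-valued neural networks are used in sequence modeling [2], audio processing [25], medical imaging [26], and the solution of differential equations [6]. Their activations fall into two groups. Holomorphic activations, such as tanh, sigmoid and GELU, are analytic continuations of familiar real functions. Nonholomorphic activations, such as modReLU [2] and the cardioid [26], treat magnitude and phase separately.

A basic question about any architecture is how narrow it can be while remaining universal at unbounded depth. Geuchen, Jahn and Matt [10] studied this question for maps from $\mathbb C^n$ to $\mathbb C^q$. Under mild assumptions, they showed that width $2n+2q+5$ suffices for every universal activation, that $n+q+3$ suffices for a subclass, and that some activations need $\max\{2n,2q\}$. This leaves the minimum width of the usual activations open. Holomorphic activations are outside their results, since they are not universal on complex inputs, although they are universal on real inputs.

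We obtain the following answers.

1. For holomorphic activations, the minimum width for uniform approximation is $\max\{d,\lceil m/2\rceil\}$ when $m\le d$ or $m>2d$ (Theorem 1). In the remaining range we determine it only up to one neuron. If the output layer sees only real parts, it is $\max\{d,m\}$ for all $d$ and $m$.
2. At width $\max\{d,m\}$, holomorphic networks approximate $C^r$ functions to accuracy $\varepsilon$ with depth $O(\varepsilon^{-d/r})$ (Theorem 2).
3. For the usual curved nonholomorphic activations, the uniform problem reduces exactly to the real one, with the width halved (Theorem 3). In particular, the minimum width for maps from $\mathbb C^n$ to $\mathbb C$ is $n+1$.
4. In $L^p$, we determine the minimum width for both groups and all dimensions (Theorem 4).

Section 2 reviews earlier work, and Section 3 fixes the model and the basic tools. Sections 4 and 5 treat uniform approximation for the two groups of activations. Section 6 treats $L^p$ approximation, and Section 7 concludes.

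## 2 Related Works

**Complex-Valued Networks.** Voigtlaender [27] characterized the universal activations on complex inputs at unbounded width, and Geuchen et al. [10] treated bounded width. Park and Wojtowytsch [22] studied approximation with analytic activations over $\mathbb R$ and $\mathbb C$, including residual networks of bounded width. Wu et al. [28] studied shallow complex-weighted networks with real inputs and a real readout. They excluded suboptimal local minima of the loss by using the fact that the real part of a nonconstant holomorphic function has no local extremum. Our lower bound for holomorphic networks applies this principle in the input variables.

**Minimum Width.** Lu et al. [20] began the study of narrow real networks. For scalar outputs in the uniform norm, ReLU networks need width exactly $d+1$ [12], and the lower bound extends to limits of injective activations [15]. Kidger and Lyons [16] proved the upper bound $d+m+2$ for general activations. Exact $L^p$ widths were obtained in [23, 5, 17], and our Section 6 uses the encoder–decoder scheme of [23]. For vector outputs in the uniform norm, Hwang [14] and Li et al. [18] expressed the minimum width of leaky ReLU networks through approximation by diffeomorphisms. We show that the same invariant governs nonholomorphic complex networks, while holomorphic networks follow a different law.

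**Approximation by Flows.** Andersén and Lempert [1] and Forstnerič and Rosay [9] approximated holomorphic embeddings by composing flows of simple vector fields. Lie algebras of vector fields have also been applied to deep networks [7]. Our Lemmas 1 and 2 adapt these methods. The remaining task is to produce the necessary vector fields without a spare neuron.

## 3 Preliminary

Let $K=[0,1]^d$, and let $c$ be its center. We identify $\mathbb C^w$ with $\mathbb R^{2w}$ through the coordinates $(\operatorname{Re}z_1,\operatorname{Im}z_1,\operatorname{Re}z_2,\dots)$. An *embedding* is a smooth injective immersion.

An activation is a continuous function $\sigma:\Omega\to\mathbb C$ on an open set $\Omega\subset\mathbb C$, applied coordinatewise. A *block* of width $w$ and depth $L$ is a map
$$G=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0,$$
where each $T_l:\mathbb C^w\to\mathbb C^w$ is complex affine. A *network* is a map
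$$g(x)=\operatorname{Re}T(G(S(x))),\qquad x\in K, \tag{1}$$
where $S:\mathbb C^d\to\mathbb C^w$ and $T:\mathbb C^w\to\mathbb C^m$ are complex affine. All pre-activations must lie in $\Omega$ for all $x\in K$. After merging adjacent affine maps, this is the usual network with $L$ hidden layers of $w$ neurons. It has a *real readout* if its output is a real affine function of the real part of the last hidden layer.

Let $w_\infty$ be the least width at which networks of arbitrary depth are dense in $C(K,\mathbb R^m)$. For $1\le p<\infty$, define $w_p$ in the same way with $L^p(K,\mathbb R^m)$.

**Definition 1.** An activation is of *holomorphic type* if $\Omega$ is connected, $\sigma$ is holomorphic, and $\sigma$ is neither constant nor a Möbius map. Affine maps count as Möbius maps.

It is of *nonholomorphic type* if $\Omega=\mathbb C$ and there is an open set, on which $\sigma$ is smooth with invertible real derivative $D\sigma$, that contains

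- a point where $D\sigma$ is neither complex linear nor antilinear, and
- a point where $D\sigma\,v$ and $D^2\sigma(v,v)$ are linearly independent over $\mathbb R$ for some $v$.

It is *nearly injective* if it is a locally uniform limit of embeddings of $\mathbb C$ into $\mathbb C$.

The functions $z^2$, exp, sin, tanh, sigmoid, SiLU and GELU are of holomorphic type. The following are of nonholomorphic type and nearly injective: modReLU, $\max\{|z|-b,0\}\,z/|z|$ with $b>0$; the cardioid, $\frac12(1+\cos\arg z)z$; and the split activation $\tanh\operatorname{Re}z+\mathrm i\tanh\operatorname{Im}z$.

**Definition 2.** Let $W=W(d,m)$ be the least $N\ge m$ such that every $f\in C(K,\mathbb R^m)$ is a uniform limit of the first $m$ coordinates of embeddings $K\to\mathbb R^N$.

This is essentially the invariant used for real networks in [14, 18]. It satisfies
$$\max\{d+1,m\}\le W\le\min\{d+m,\ \max\{2d+1,m\}\}. \tag{2}$$
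The upper bounds come from graphs and from Whitney's theorem on the density of embeddings. For the lower bound, a coordinate of an embedding into $\mathbb R^d$ has no interior local minimum, so it cannot approximate $|x-c|^2$.

**Definition 3.** Fix $\sigma$ and $w$. A map from a compact set $C\subset\mathbb C^w$ to $\mathbb C^w$ is *realizable* if it is a uniform limit on $C$ of blocks. It is *realizable with depth $L$* if the blocks can be taken of depth at most $L$.

A polynomial vector field $v$ on $\mathbb R^{2w}$ is *attainable* if, for each closed ball and each sign, there are realizable maps on the ball of the form
$$g_t=\mathrm{id}\pm tv+o(t),\qquad t\downarrow0,$$
with uniform error. The set of attainable fields is denoted by $\mathfrak h$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** *The following hold.*

*(a) If $g$ is realizable on $C$ and $h$ is realizable on $g(C)$, then $h\circ g$ is realizable on $C$. Depths add.*

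*(b) The time-$\tau$ flow of an attainable field is realizable on every compact set on which it exists.*

*(c) $\mathfrak h$ is a real Lie algebra containing the complex affine fields. It is invariant under push-forward by any affine bijection $A$ such that $A$ and $A^{-1}$ are realizable on all compact sets.*

Let $U\subset\mathbb C^w$ be a convex open set containing $0$, and let $\Phi:U\to\mathbb C^w$ be an embedding. Define
$$\Phi_t(y)=\Phi(0)+\frac{\Phi(ty)-\Phi(0)}{t},\qquad X_t=(\partial_t\Phi_t)\circ\Phi_t^{-1}. \tag{3}$$
This is a smooth family of embeddings for $t\in[0,1]$, with $\Phi_0(y)=\Phi(0)+D\Phi(0)y$ and $\Phi_1=\Phi$.

**Lemma 2.** *Let $C\subset U$ be compact, and let $\Phi_0$ be realizable on $C$. Suppose that for each $t_0\in[0,1]$ there is a compact neighborhood $P\subset\Phi_{t_0}(U)$ of $\Phi_{t_0}(C)$ such that, for all $t$ near $t_0$, the field $X_t$ is a uniform limit on $P$ of attainable fields. Then $\Phi$ is realizable on $C$.*

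Finally, we fix an input map $\iota:K\to\mathbb C^w$. For holomorphic type, it places $x$ in the first $d$ complex coordinates. For nonholomorphic type, it places $x$ in the first $d$ real coordinates. All other coordinates are zero. We call $\varphi:K\to\mathbb C^w$ *reachable* if $\varphi\circ\iota^{-1}$ is realizable on $\iota(K)$. In that case, the first $m$ real coordinates of $\varphi$ form a uniform limit of networks, for every $m\le2w$.

## 4 Uniform Approximation with Holomorphic Activations

We state two theorems, on width and on depth respectively.

**Theorem 1.** *Let $\sigma$ be of holomorphic type.*

1. *If $m\le d$ or $m>2d$, then $w_\infty=\max\{d,\lceil m/2\rceil\}$.*
2. *If $d<m\le2d$, then $w_\infty\in\{d,d+1\}$.*
3. *For networks with a real readout, the minimum width for uniform approximation is $\max\{d,m\}$, for all $d$ and $m$.*

**Theorem 2.** *Let $\sigma$ be of holomorphic type and $k\ge3$. Every real polynomial map $K\to\mathbb R^m$ of degree at most $k$ is a uniform limit of networks with a real readout, width $\max\{d,m\}$, and depth at most*
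$$1+2km\binom{k+d-1}{d-1}.$$
*Consequently, for $r\ge1$, every $f\in C^r(K,\mathbb R^m)$ can be approximated to accuracy $\varepsilon$ at this width with depth $O(\varepsilon^{-d/r})$.*

Counting real dimensions would suggest that about $d/2$ neurons can carry the input. Theorem 1 shows that $d$ are needed. It also shows that these $d$ neurons can compute $d$ outputs, whereas a real tanh network of width $d$ is not universal even for one output [15]. Theorem 2 gives the same order of parameters as the classical bound for one hidden layer of unrestricted width [21]. It places no bound on the size of the weights.

### 4.1 Lower Bounds

**Lemma 3.** *Networks of width $w$ are not dense in $L^1(K,\mathbb R^m)$ in any of the following cases: (a) $2w<m$; (b) $2w<d$; (c) $w<d$ and $\sigma$ is holomorphic. With a real readout, they are also not dense when $w<m$.*

Lemma 3 bounds both $w_p$ and $w_\infty$, since density in either norm implies density in $L^1$.

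**Proof of Lemma 3.** In case (a), and for a real readout with $w<m$, each network takes values in an affine hyperplane of $\mathbb R^m$. By compactness of the set of unit normals, the same holds almost everywhere for an $L^1$ limit. This excludes the target $(x_1,x_1^2,\dots,x_1^m)$.

In case (c), the linear part of $S$ annihilates a unit vector $u+\mathrm iv$ with $u,v\in\mathbb R^d$. The map $F=T\circ G\circ S$ is holomorphic near $K$, so $(\partial_u+\mathrm i\partial_v)F=0$ on $K$. Applying $\partial_u-\mathrm i\partial_v$ and taking real parts gives
$$(\partial_u^2+\partial_v^2)g=0. \tag{4}$$
In case (b), the linear part of $S$ annihilates a real unit vector $u$. Then Eq. (4) holds in the sense of distributions with $v=0$.

Let $f(x)=|x-c|^2$, so that $(\partial_u^2+\partial_v^2)f=2$. Fix a smooth function $\psi$ with integral $1$ and compact support in the interior of $K$. The first output $g_1$ satisfies
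$$2=\int_K(f-g_1)(\partial_u^2+\partial_v^2)\psi\le\|f-g_1\|_{L^1}\sup\|D^2\psi\|.$$
This gives a positive lower bound on the error that does not depend on the network. $\square$

The uniform error has a simple explicit bound. If $u$ and $v$ are independent, then $g_1(c+\alpha u+\beta v)$ is the real part of a holomorphic function of $\alpha+\mathrm i\beta$. Otherwise $g_1$ is constant on a line through $c$. By the minimum principle (see [28, Lemma 3]), some point $x$ with $|x-c|=1/2$ has $g_1(x)\le g_1(c)$. Hence $\|f-g_1\|_\infty\ge1/8$ at every depth.

### 4.2 Polynomials without a Spare Neuron

**Lemma 4.** *Let $\sigma$ be of holomorphic type, let $k\ge3$, and let $p\in\mathbb C[z]$ have degree at most $k$. Let $\ell$ be a complex linear form on $\mathbb C^w$ and $u$ a vector with $\ell(u)\ne0$. Then $p(\ell(z))u$ is attainable through maps realizable with depth $2k$. Consequently, every holomorphic polynomial vector field is attainable.*

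Lemma 4 says that a chain of single neurons can add a small multiple of any polynomial to its own input.

**Proof of Lemma 4.** We first treat $w=1$.

**Step 1.** We normalize the activation. None of $\sigma'$, $\sigma''$ and the Schwarzian derivative of $\sigma$ vanishes identically. At a suitable point $z_0$, therefore,
$$r(z):=\frac{\sigma(z_0+z)-\sigma(z_0)}{\sigma'(z_0)}=z+az^2+bz^3+\cdots,\qquad a\ne0,\quad b\ne a^2 .$$
Let $J$ be the group of $k$-jets $c_1z+\dots+c_kz^k$ with $c_1\ne0$, under composition. It is an irreducible algebraic group of dimension $k$. Let $Y\subset J$ consist of the jets of the single neurons $\alpha r(\beta z)$ with $\alpha,\beta\ne0$. Taking $\alpha=\lambda/\beta$ and $\beta\to0$ shows that the closure of $Y$ contains every scaling $z\mapsto\lambda z$ with $\lambda\neq0$.

**Step 2.** We show that $Y^k$ is Zariski dense in $J$, by the standard dimension argument for algebraic groups [4]. The Zariski closures $Z_j$ of $Y^j$ are irreducible and increasing. Once two consecutive ones agree, all later ones agree. Since $\dim Z_1\ge1$, the chain is constant from $j=k$ on. Thus $H=Z_k$ is a closed subsemigroup, and hence a subgroup.

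The elements of $H$ with $c_1=1$ form a closed unipotent subgroup. Its Lie algebra therefore contains
$$\log r=\big(az^2+(b-a^2)z^3+\cdots\big)\partial_z .$$
This Lie algebra is invariant under conjugation by scalings, which act on the monomial fields by distinct characters. So it contains $z^2\partial_z$ and $z^3\partial_z$. The identity $[z^2\partial_z,z^j\partial_z]=(j-2)z^{j+1}\partial_z$ gives all $z^j\partial_z$ with $2\le j\le k$. Hence $H=J$.

**Step 3.** We realize all jets near a given one by a holomorphic family of blocks. By Step 2 and generic smoothness, there is a dense Zariski open set $V\subset J$ in which every element is the jet of a chain of $k$ neurons, at a parameter where the map from parameters to jets is a submersion. Every $\gamma\in J$ is a product of two elements of $V$, because $V$ meets $\gamma V^{-1}$. The implicit function theorem now gives blocks $h_\eta(z)$ of depth $2k$, jointly holomorphic near $(\eta,z)=(\gamma,0)$, such that $h_\eta$ has $k$-jet $\eta$.

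**Step 4.** We rescale. Write $p(z)=\sum_{j=0}^kp_jz^j$, and set
$$\gamma=z+p_kz^k,\qquad \eta(s)=z+\sum_{j=1}^kp_js^{k-j}z^j .$$
Then $\eta(s)\to\gamma$ as $s\downarrow0$. Uniformly on every disc,
$$\frac{h_{\eta(s)}(sz)}{s}+s^{k-1}p_0=z+s^{k-1}p(z)+O(s^k).$$
Take $t=s^{k-1}$. The same construction applies to $-p$, which proves the claim for $w=1$.

**Step 5.** For general $w$, choose complex coordinates in which the first is $\ell$ and the others vanish on $u$. The field becomes $\ell(u)p(z_1)e_1$. Apply Step 4 to the first coordinate. Pass the others through neurons $r(sz)/s$, which tend to the identity as $s\to0$. Finally, for fixed $u\ne0$, the powers $\ell^j$ with $\ell(u)\ne0$ span all homogeneous polynomials of degree $j$. Lemma 1(c) gives the last assertion. $\square$

**Proof of Theorem 2.** Let $w=\max\{d,m\}$ and $M=\binom{k+d-1}{d-1}$. Choose linear forms $\ell_1,\dots,\ell_M$ in $z_1,\dots,z_d$, with all coefficients nonzero, whose $k$-th powers span the homogeneous polynomials of degree $k$. Differentiation shows that their lower powers span the homogeneous polynomials of each lower degree. Each coordinate of the target $p$ can therefore be written as
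$$p_j(x)=\sum_{\nu=1}^Mq_{j\nu}(\ell_\nu(x)),\qquad\deg q_{j\nu}\le k .$$

Put $\ell_{j\nu}=\ell_\nu$ for $j\le d$, and $\ell_{j\nu}=\ell_\nu+z_j$ for $j>d$. Then $\ell_{j\nu}(e_j)\ne0$ and $\ell_{j\nu}(\iota(x))=\ell_\nu(x)$. Apply Lemma 4 to the $mM$ fields $\mathrm i\,q_{j\nu}(\ell_{j\nu}(z))e_j$ and compose the resulting maps. We obtain maps $G_t$, realizable with depth $2kmM$, such that
$$G_t(\iota(x))=\iota(x)+\mathrm it\,(p(x),0)+o(t)$$
uniformly on $K$. Since $\iota(x)$ is real, $\operatorname{Re}\big(-\mathrm iG_t(\iota(x))/t\big)$ tends to $(p(x),0)$.

One more layer makes the readout real, because
$$\operatorname{Re}z=\lim_{s\downarrow0}\frac{\operatorname{Re}\sigma(z_0+sz/\sigma'(z_0))-\operatorname{Re}\sigma(z_0)}{s}$$
locally uniformly. The last assertion follows from Jackson's theorem, which approximates a $C^r$ function on $K$ to accuracy $O(k^{-r})$ by a polynomial of degree $k$. $\square$

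### 4.3 Two Outputs per Neuron

The preceding construction keeps the input in the real parts, so only the imaginary parts are available for outputs. To use both, we deform the whole cube.

An immersion $\varphi$ from a subset of $\mathbb R^d$ to $\mathbb C^w$ is *totally real* if $\partial_1\varphi,\dots,\partial_d\varphi$ are linearly independent over $\mathbb C$ at every point. A compact set $C$ is *polynomially convex* if, for every $z\notin C$, some holomorphic polynomial $p$ satisfies $|p(z)|>\max_C|p|$. We use the following known results.

**Lemma 5.** *Let $B\subset\mathbb R^d$ be a closed ball, and let $\varphi:B\to\mathbb C^w$ be a totally real embedding.*

*(a) [19, 3] If $d<w$, then $\varphi$ is a $C^1$ limit of totally real embeddings with polynomially convex images.*

*(b) [8, 13] If $\varphi(B)$ is polynomially convex, then so is the image of every map sufficiently $C^2$-close to $\varphi$. Moreover, holomorphic polynomials are dense in $C(\varphi(B),\mathbb C)$.*

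*(c) [24] A compact set on which holomorphic polynomials are dense among continuous functions is polynomially convex. A polynomially convex compact set has arbitrarily small polynomially convex compact neighborhoods. Every function holomorphic near such a set is a uniform limit on it of holomorphic polynomials (Oka–Weil).*

**Lemma 6.** *Let $\sigma$ be of holomorphic type and $d\le w$. Let $\varphi:K\to\mathbb C^w$ be a polynomial totally real embedding such that holomorphic polynomials are dense in $C(\varphi(K),\mathbb C)$. Then $\varphi$ is reachable.*

**Proof of Lemma 6.** Since $K$ is contractible, there is a continuous $w\times(w-d)$ matrix $E(x)$ such that $[D\varphi(x),E(x)]$ is invertible on $K$. By approximation we may take $E$ polynomial. The holomorphic map
$$\Phi(\zeta,s)=\varphi(\zeta)+E(\zeta)s$$
is injective on $\iota(K)$ and has invertible derivative there. It is therefore an embedding of a convex neighborhood $U$ of $\iota(K)$. In Eq. (3), $\Phi_0$ is complex affine and every $X_t$ is holomorphic.

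For $t>0$, the set $\Phi_t(\iota(K))$ is a complex affine copy of $\varphi(tK)\subset\varphi(K)$. Density of polynomials passes to compact subsets, so this set is polynomially convex. For $t=0$ it is convex, and hence also polynomially convex. By Lemma 5(c) and Lemma 4, the hypothesis of Lemma 2 holds with $C=\iota(K)$. $\square$

**Proof of Theorem 1.** Lemma 3 gives all the lower bounds. Theorem 2 gives the upper bound in part 3, and in part 1 for $m\le d$. For the remaining bounds, it suffices to prove that reachable maps are dense in $C(K,\mathbb C^w)$ whenever $w\ge d+1$.

Let $f:\mathbb R^d\to\mathbb C^w$ be a polynomial, let $B\supset K$ be a closed ball, and let $\delta>0$. As in convex integration [11], add a small fast oscillation:
$$\varphi(x)=f(x)+\delta\,(e^{\mathrm inx_1},\dots,e^{\mathrm inx_d},0,\dots,0).$$
The first $d$ rows of $D\varphi$ are the sum of a matrix bounded independently of $n$ and $\mathrm i\delta n\operatorname{diag}(e^{\mathrm inx_j})$. So $\varphi$ is a totally real immersion of $B$ for large $n$. This property is open in the $C^1$ topology.

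We now make three arbitrarily small perturbations. Since $2w\ge2d+1$, Whitney's theorem makes $\varphi$ an embedding. Lemma 5(a) makes its image polynomially convex. A $C^2$ approximation makes it polynomial, and preserves polynomial convexity by Lemma 5(b).

By Lemma 5(b), the restriction of the resulting map to $K$ satisfies the hypotheses of Lemma 6. It is therefore reachable, and it is arbitrarily close to $f$ when $\delta$ and the perturbations are small. $\square$

## 5 Uniform Approximation with Nonholomorphic Activations

For the second group of activations, both real coordinates of each neuron can carry input.

**Theorem 3.** *Let $\sigma$ be of nonholomorphic type. Then*
$$\lceil W/2\rceil-1\le w_\infty\le\lceil W/2\rceil .$$
*If $\sigma$ is also nearly injective, then $w_\infty=\lceil W/2\rceil$.*

Theorem 3 shows that restricting the weight matrices to be complex linear costs no width. By Eq. (2), a nearly injective activation has $w_\infty=\lceil(d+1)/2\rceil$ for scalar outputs, about half the value in Theorem 1. The proof rests on two lemmas. We write $N=2w$, and call a field $(\xi\cdot x)^kv$ on $\mathbb R^N$ a *shear field* if $v\perp\xi$ and $k\ge0$.

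**Lemma 7.** *Let $\sigma$ be of nonholomorphic type. All real affine maps of $\mathbb R^N$ with positive determinant are realizable on compact sets, and all shear fields are attainable.*

**Proof of Lemma 7.** Let $z_0$ lie in the open set of Definition 1, and write $\Lambda z=D\sigma(z_0)z=az+b\bar z$, where $|a|\ne|b|$. Locally uniformly,
$$\frac{\sigma(z_0+sz)-\sigma(z_0)}{s}=\Lambda z+\frac s2D^2\sigma(z_0)(z,z)+O(s^2). \tag{5}$$

**Step 1.** We undo the linear part of the activation. By Eq. (5), the coordinatewise action of $\Lambda$ is realizable. Choose $\lambda$ with $|\lambda|=1$ and $\lambda^2a=-\bar a$. Then
$$\Lambda^{-1}z=\frac{\bar az-b\bar z}{|a|^2-|b|^2}=\frac{-\lambda\,\Lambda(\lambda z)}{|a|^2-|b|^2}.$$
So the coordinatewise action of $\Lambda^{-1}$ is realizable as well.

**Step 2.** We obtain the real affine maps. Choose $z_0$ with $ab\ne0$. Pushing forward the complex linear field $\mathrm iz_1e_1$ shows that $\Lambda(\mathrm i\Lambda^{-1}z_1)e_1$ is attainable.

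The map $\Lambda\mathrm i\Lambda^{-1}$ is not complex linear. If it were, it would equal $\pm\mathrm i$ because its square is $-1$, and then $\Lambda$ would be linear or antilinear. Subtracting its complex linear part shows that $\kappa\bar z_1e_1\in\mathfrak h$ for some $\kappa\ne0$.

Complex linear changes of coordinates give $\kappa\,\overline{\ell(z)}\,u\in\mathfrak h$ whenever $\ell(u)=1$. Replacing $(\ell,u)$ by $(\mu\ell,u/\mu)$ multiplies this field by $\bar\mu/\mu$, which is an arbitrary number of modulus one. For fixed $\ell\neq0$, the vectors $u$ with $\ell(u)=1$ span $\mathbb C^w$. Hence $\mathfrak h$ contains all antilinear fields, and so all real affine fields. Their flows generate the affine maps with positive determinant.

**Step 3.** We obtain one quadratic shear. Now choose $z_0$ and $v$ as in the second condition of Definition 1, and let $Q(z)=\frac12\Lambda^{-1}D^2\sigma(z_0)(z,z)$. Then $v$ and $Q(v)$ are independent over $\mathbb R$.

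Apply the neuron in Eq. (5) to the first coordinate, apply $\Lambda$ to the others, and then apply $\Lambda^{-1}$ to all coordinates. The result is $z+sQ(z_1)e_1+O(s^2)$. Conjugation by $-\mathrm{id}$ reverses the sign of the quadratic term. Thus $Q(z_1)e_1\in\mathfrak h$.

Take real coordinates $x_1,\dots,x_N$ whose first two basis vectors are $ve_1$ and $Q(v)e_1$. In these coordinates, the field contains $x_1^2\partial_2$ with coefficient $1$. A positive diagonal matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ acts on $x_ix_j\partial_l$ by the character $\lambda_l/(\lambda_i\lambda_j)$. No other quadratic monomial field has the same character as $x_1^2\partial_2$. Since $\mathfrak h$ is a vector space invariant under these matrices, $x_1^2\partial_2\in\mathfrak h$.

**Step 4.** We raise the degree. Consider the polynomials $H(x_1,x_2)$ whose Hamiltonian field $(\partial_1H)\partial_2-(\partial_2H)\partial_1$ is attainable. They are closed under the Poisson bracket. They include $x_1^2$ by Step 2, $x_1^3$ by Step 3, and $x_2^3$ by rotation. The identity
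$$\{x_1^2,\{x_1^2,\{x_1^k,x_2^3\}\}\}=24k\,x_1^{k+1}$$
shows by induction that they include every power of $x_1$. Hence $x_1^k\partial_2\in\mathfrak h$ for all $k$. Up to sign, every nonconstant shear field is a push-forward of one of these by a linear map with positive determinant. $\square$

**Lemma 8.** *Let $\sigma$ be of nonholomorphic type and $d<N$. Every embedding $\varphi:K\to\mathbb R^N$ is reachable.*

Shear flows preserve volume, but Lemma 8 shows that this does not restrict the motion of a cube of lower dimension.

**Proof of Lemma 8.** **Step 1.** We approximate divergence-free fields. Let $P\subset\mathbb R^N$ be compact with connected complement, and let $X$ be smooth and divergence-free near $P$. We claim that $X$ is a uniform limit on $P$ of sums of shear fields.

Let $\mu$ be an $\mathbb R^N$-valued measure on $P$ that annihilates all shear fields. Expanding the exponential shows that $\hat\mu(\xi)\cdot v=0$ whenever $v\perp\xi$. Thus $\xi_i\hat\mu_j=\xi_j\hat\mu_i$, and so $\partial_i\mu_j=\partial_j\mu_i$. Hence $\mu=\nabla u$ for a distribution $u$.

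The distribution $u$ is constant on the connected complement of $P$, so we may assume that it is supported in $P$. Then $\mu(X)=-u(\operatorname{div}X)=0$. The Hahn–Banach theorem proves the claim.

**Step 2.** We extend $\varphi$ to a volume-preserving map. Choose a smooth real matrix $E(x)$ with $\det[D\varphi(x),E(x)]>0$ on $K$, and put $\Psi(x,s)=\varphi(x)+E(x)s$. Write points of $\mathbb R^N$ as $y=(y',y_N)$. Near $\iota(K)$, solve the ordinary differential equation
$$\frac{\partial h}{\partial y_N}=\frac1{\det D\Psi(y',h)},\qquad h(y',0)=0 .$$
Then $\Phi(y)=\Psi(y',h(y))$ satisfies $\det D\Phi=1$ and $\Phi\circ\iota=\varphi$. It is an embedding of a convex neighborhood $U$ of $\iota(K)$.

**Step 3.** We apply Lemma 2. All the maps $\Phi_t$ in Eq. (3) have Jacobian determinant $1$. Thus $\Phi_0$ is realizable by Lemma 7, and every $X_t$ is divergence-free. Let $C'\subset U$ be a compact convex neighborhood of $\iota(K)$, and take $P=\Phi_{t_0}(C')$. This is an embedded closed topological ball, so its complement is connected. Step 1 and Lemma 7 verify the hypothesis of Lemma 2. $\square$

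**Proof of Theorem 3.** Suppose $2w\ge W$. Then $d<2w$ by Eq. (2). The embeddings in Definition 2, padded with zeros, are reachable by Lemma 8. Hence $w_\infty\le\lceil W/2\rceil$.

For the lower bounds we argue as in [15, 14]. Suppose that width $w$ is universal. By Lemma 3, $2w\ge\max\{d,m\}$. After an arbitrarily small change of weights in Eq. (1), $S$ is injective on $\mathbb R^d$, each $T_l$ is invertible, and $\operatorname{Re}T$ is surjective.

If $\sigma$ is nearly injective, replace it by a nearby embedding. The network is then approximated by an embedding into $\mathbb R^{2w}$ followed by an affine surjection. An affine change of coordinates turns this surjection into the projection onto the first $m$ coordinates. Hence $W\le2w$.

For general $\sigma$, add a complex coordinate $\tau$, initially zero. Applying $\sigma$ to $z_j$ amounts to the shear $\tau\leftarrow\tau+\sigma(z_j)$ followed by the linear map $(z_j,\tau)\leftarrow(\tau,0)$. Both are locally uniform limits of diffeomorphisms of $\mathbb C^{w+1}$. The same argument gives $W\le2w+2$. $\square$

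## 6 Approximation in $L^p$

When errors on sets of small measure are allowed, both groups have explicit minimum widths in all dimensions.

**Theorem 4.** *Let $1\le p<\infty$. Then*
$$w_p=\begin{cases}\max\{d,\lceil m/2\rceil\},&\sigma\text{ of holomorphic type},\\ \lceil\max\{d,m\}/2\rceil,&\sigma\text{ of nonholomorphic type}.\end{cases}$$

Theorem 4 shows that holomorphy doubles the cost of an input and leaves the cost of an output unchanged. It includes the cases of width one.

**Proof of Theorem 4.** Lemma 3 gives the lower bounds. Let $w$ be the stated width. It suffices to approximate a continuous $f$, which we pad with zeros to a map into $\mathbb R^{2w}$. Fix $\varepsilon\in(0,1)$, and consider the disjoint cubes
$$Q_\alpha=\prod_{j=1}^d\Big[\frac{\alpha_j}n,\frac{\alpha_j+1-\eta}n\Big],\qquad\alpha\in\{0,\dots,n-1\}^d,$$
where $\eta\in(0,1)$. Choose $n$ so large that $f$ is within $\varepsilon$ of one of its values $y_\alpha$ on each $Q_\alpha$. The part of $K$ outside the cubes has measure at most $d\eta$.

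**Step 1.** We encode the cubes on a line. Assign distinct even integers to the indices $(\alpha_2,\dots,\alpha_d)$. Choose a real polynomial $h(x_2,\dots,x_d)$ that is within $\eta/(3n)$ of the assigned integer on each cube. For $d=1$, take $h=0$. Then $x_1+h(x_2,\dots,x_d)$ maps the cubes to disjoint closed intervals. Rescale this function to $\lambda:K\to[0,1]$, and put $I_\alpha=\lambda(Q_\alpha)$.

The map $x\mapsto(\lambda(x),0,\dots,0)$ is reachable. Indeed, adding $h$ to the first coordinate is the flow of an attainable field, by Lemma 4 or Lemma 7. The subsequent projection and rescaling form a complex affine map in the holomorphic case. In the other case, they form a limit of real affine maps with positive determinant.

**Step 2.** We decode along an arc. Perturb the $y_\alpha$ slightly so that their first complex coordinates are distinct. Draw a smooth simple arc in the plane through these coordinates, in the order of the intervals $I_\alpha$. Parametrize it so that it stays near the corresponding point throughout each $I_\alpha$. Interpolate the other coordinates, and approximate in $C^1$ by a polynomial.

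This gives a polynomial map $\Gamma:[0,1]\to\mathbb C^w$ such that

- its first complex coordinate is an embedding;
- $|\Gamma-y_\alpha|\le\varepsilon$ on $I_\alpha$, for the original values $y_\alpha$;
- each complex coordinate is bounded by $\|f\|_\infty+1$.

For nonholomorphic type, $\Gamma$ is reachable by Lemma 8 with input dimension $1$. For holomorphic type, Mergelyan's theorem on a planar arc shows that polynomials in $z_1$ are dense in $C(\Gamma([0,1]),\mathbb C)$. So $\Gamma$ is reachable by Lemma 6.

**Step 3.** By Lemma 1(a), $\Gamma\circ\lambda$ is reachable. It is within $2\varepsilon$ of $f$ on the cubes. On the rest of $K$, the error is bounded independently of $\eta$ and $\varepsilon$. Letting both tend to zero completes the proof. $\square$

In the nonholomorphic constructions, the input occupies the first $d$ real coordinates and the output is read from the first $m$ real coordinates. For $d=2n$ and $m=2q$, both operations are complex linear. The upper bounds therefore hold in the model of [10], where inputs lie in $\mathbb C^n$, outputs lie in $\mathbb C^q$, and all affine maps are complex affine. That model is a special case of Eq. (1), so the lower bounds hold there too.

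**Corollary 1.** *Let $\sigma$ be of nonholomorphic type, and consider networks from $\mathbb C^n$ to $\mathbb C^q$. The minimum width in $L^p$ is $\max\{n,q\}$. The minimum width for uniform approximation is at most*
$$\min\{n+q,\ \max\{2n+1,q\}\}.$$
*It equals $q$ if $q\ge2n+1$. It equals $n+1$ if $q=1$ and $\sigma$ is nearly injective.*

This follows from Theorems 3 and 4, Lemma 3 and Eq. (2). For these activations, it improves both upper bounds $2n+2q+5$ and $n+q+3$ of [10]. Table 1 collects the results for real inputs.

**Table 1. Minimum width for maps from $[0,1]^d$ to $\mathbb R^m$.**

| Approximation | Holomorphic type | Nonholomorphic type, nearly injective |
|---|---|---|
| $L^p$, all $m$ | $\max\{d,\lceil m/2\rceil\}$ | $\lceil\max\{d,m\}/2\rceil$ |
| Uniform, $m=1$ | $d$ | $\lceil(d+1)/2\rceil$ |
| Uniform, $m\le d$ | $d$ | $\lceil W/2\rceil$ |
| Uniform, $d<m\le2d$ | $d$ or $d+1$ | $\lceil W/2\rceil$ |
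| Uniform, $m>2d$ | $\lceil m/2\rceil$ | $\lceil m/2\rceil$ |

## 7 Conclusion and Prospect

This paper determines what a complex neuron is worth in a deep narrow network. With the usual curved nonholomorphic activations, it is worth exactly two real coordinates. With a holomorphic activation, it carries two real outputs but only one real input, because a narrower first layer forces the network to satisfy a second-order differential equation.

Three questions remain. First, for holomorphic activations with a complex readout and $d<m\le2d$, we have not decided between widths $d$ and $d+1$. Our argument stops there because both Whitney's theorem and Lemma 5(a) need $w>d$. Second, Theorem 3 expresses the uniform width through $W$, which we evaluate only in the cases covered by Eq. (2). Third, piecewise affine activations such as $\mathbb C$ReLU and zReLU fall outside Definition 1 and require other constructions.

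## Appendix: Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** (a) Choose a block $H$ that approximates $h$ on $g(C)$. It is defined and uniformly continuous on a compact neighborhood of $g(C)$. If a block $G$ is sufficiently close to $g$ on $C$, then $H\circ G$ is defined on $C$ and close to $h\circ g$.

(b) We may assume $\tau>0$. Choose a ball whose interior contains all trajectories from the compact set up to time $\tau$, and take $g_t=\mathrm{id}+tv+o(t)$ on this ball. The $n$-fold composition of $g_{\tau/n}$ is Euler's scheme with an error $o(1/n)$ per step. Since $v$ is Lipschitz on the ball, these compositions converge uniformly to the flow. Uniform limits of realizable maps are realizable.

(c) If $v$ is complex affine, then $\mathrm{id}\pm tv$ is a block. Rescaling $t$ gives real multiples of attainable fields, and composing two families gives sums. For $u,v\in\mathfrak h$, the two commutators of their flows at time $\sqrt t$ are realizable by (a) and (b). They equal $\mathrm{id}\pm t[u,v]+O(t^{3/2})$, so $[u,v]\in\mathfrak h$. Finally, $A\circ g_t\circ A^{-1}=\mathrm{id}\pm tA_*v+o(t)$. $\square$

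**Proof of Lemma 2.** By compactness, $[0,1]$ splits into finitely many closed intervals, on each of which one set $P$ works and the sets $\Phi_t(C)$ stay at distance at least some $\delta>0$ from the complement of $P$. By Lemma 1(a), it suffices to realize $\Phi_b\circ\Phi_a^{-1}$ on $\Phi_a(C)$ for one such interval $[a,b]$.

Let $R$ be a common Lipschitz constant of the fields $X_t$ on $P$, and fix $\eta>0$. Divide $[a,b]$ into short subintervals. On each, freeze $t$ and replace $X_t$ by a nearby attainable field. This gives a field $Y_t$, piecewise constant in $t$, with $|Y_t-X_t|\le\eta$ on $P$.

Compare trajectories of $X$ and $Y$ with the same initial point in $\Phi_a(C)$. While both lie in $P$, Grönwall's inequality bounds their distance by $\eta e^R$. This estimate uses only the Lipschitz constant of $X$. For $\eta e^R<\delta$, the trajectories of $Y$ therefore remain in $P$ up to time $b$.

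The resulting flow map is realizable by Lemma 1(a) and (b). It converges uniformly to $\Phi_b\circ\Phi_a^{-1}$ as $\eta\to0$. $\square$
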